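# "Can I Believe You?" — Perfect Network Formation When Most Peers Lie About Their Friends

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mechanisms that find like-minded peers by comparing friend lists rely on the lists being reported truthfully. We determine the resolution at which perfect network formation is possible without this assumption. Users lie in an unknown metric space whose balls grow regularly, and they discover each other at random over a range $\lambda$. A user wants to identify the $K$ peers within distance $\Delta=O(\lambda)$, a ball that we assume has a thin boundary. Colluding liars may report anything, but they cannot alter her direct observations, most of which she keeps private. Suppose that a fixed positive fraction of her nearest peers is honest at each relevant scale. We give a two-round, polynomial-time mechanism that achieves perfect network formation whenever $K\Delta^2/\lambda^2\to\infty$. If discovery probabilities are bounded away from one, this condition is necessary for every mechanism, for any fixed positive fraction of liars. On the ring the threshold is therefore $\Delta=\lambda^{2/3}$, whether 1% or 99% of the peers lie. Our analysis combines proportional fairness with exponential weights.**

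## I. Introduction

Peer-to-peer and online social networks work better when users are linked to others with similar interests [2]. A user can test a peer directly, for example by comparing stored content, but a single test says little. The usual remedy is to ask other users who their friends are and to pool the answers.

Wong and Marbach [1] gave this remedy a precise goal. A mechanism achieves *perfect network formation* if a user connects to almost all peers within a distance $\Delta$ of her interests, and to almost no others. They considered a ring on which direct discovery has range $\lambda$. They showed that thresholding the number of common friends is perfect when $\lambda^{3/4}\log^{1/4}n\ll\Delta=O(\lambda)$ and $\log n\ll\lambda\ll n/\log n$.

In an open network, however, nobody has to answer truthfully. A peer who claims everyone as a friend passes every overlap test. A coalition can do more subtle damage by describing a consistent but false geometry. If the coalition is a majority, then even agreement among the answers proves nothing.

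In this paper we ask how much of perfect network formation survives. Let $K$ be the number of peers within distance $\Delta$ of the user. The answer depends on the single quantity

$$\Lambda=K\Delta^2/\lambda^2 .$$

We work in metric spaces that satisfy two-sided growth and thin-boundary conditions around the user. Liars control their own messages, but not the outcomes of direct tests made by honest users. Our contributions are as follows.

(a) We give a two-round, polynomial-time mechanism that is perfect whenever $\Lambda\to\infty$. It needs only a fraction $\alpha$ of the user's nearest peers to be honest at each scale, and $\alpha$ may even tend to zero as a small power of $1/\Lambda$. The mechanism does not know the metric space or how social each user is.

(b) We show that no mechanism is perfect if $\Lambda$ stays bounded, a fixed positive fraction of peers may lie, and discovery probabilities are bounded away from one. The two conditions match, with no logarithmic gap.

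(c) Our mechanism keeps most of the user's own list private. Under the same bound on discovery probabilities, we show that some secrecy is necessary once liars can be a majority.

On the ring, (a) gives every resolution $\lambda^{2/3}\ll\Delta=O(\lambda)$. With 99% of the peers lying, this is finer than the resolution obtained in [1] with no liars.

## II. Related Work

Latent space models were introduced in [3]. They have been used to justify common-neighbor heuristics [4], and to study the recovery of distances and positions from a network [5], [6]. For a symmetric model on the circle with range comparable to the circumference, Giraud, Issartel and Verzelen [7] locate users to within $O(\sqrt{n\log n})$ hops. On $D$-dimensional manifolds, Huang, Jiradilok and Mossel [8] estimate distances to within $n^{-2/(D+5)}$, up to logarithms. All of these works take the observed network to be truthful. In the corresponding regimes of our model, liars impose the coarser limits $n^{2/3}$ and $n^{-1/(D+2)}$, the latter being coarser for $D>1$.

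The closest result for general spaces is [9]. In an undirected model without liars, it recovers distances to within $O(r)$ once $r^2$ times the number of points in a ball of radius $r$ exceeds a multiple of $\log n$. It needs only a lower bound on the mass of balls, and it proves that the condition is necessary for a particular block model. Its running time is exponential in $1/r^2$, and it asks whether efficient algorithms exist at vanishing accuracy. For our task, in a directed model with two-sided growth, we reach this scale in polynomial time, without the logarithm and against a lying majority. Our lower bound applies to every space in the class.

Checking untrusted reports against a little trusted data is the idea behind semi-verified learning [11] and manipulation-resistant recommendation [12]–[14]. Byzantine peer sampling [15] aims at uniformly random neighbors rather than similar ones. The work closest to our method is that of Steinhardt, Valiant and Charikar [10]. They select the best $K$ items from mostly dishonest ratings, using a linear objective under a nuclear norm constraint followed by a private check. We take this constraint and this check from them. Their guarantee for accuracy $\epsilon$ needs $K\gtrsim\alpha^{-3}\epsilon^{-4}$. Here $\epsilon\approx\Delta/\lambda$, so on the ring it requires at least $\Delta\gtrsim\lambda^{4/5}$. Moreover, the honest peers who are close enough to count as reliable raters may be a vanishing fraction of those asked.

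We overcome these obstacles in two ways. First, we replace the linear objective by proportional fairness [16], whose protection of groups is familiar from work on public goods [17]. Second, we halve the candidate set repeatedly, in the spirit of search in growth-restricted metrics [20]. Our reputation update is the Exp4 rule [18], with the variance bound of McMahan and Streeter [19]. Our first lower bound uses the standard two-point argument for contaminated samples [21], applied to whole lists as in [22].

## III. Model and Problem Statement

We consider a sequence of systems indexed by $n$. Each has a distinguished user $u$ and a set $V$ of $n$ other users. All parameters except a fixed constant $\kappa\ge2$ may depend on $n$.

**User Distance Function:** Users occupy points of a metric space with distance $d$. Rank $V$ by distance from $u$, breaking ties in a fixed way. Let $B_m$ be the first $m$ users, and let $r(m)$ be the distance to the $m$th. Given a range $\lambda$ and a resolution $\Delta$, put

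$$K=\#\{v\in V:d(u,v)\le\Delta\},\qquad M=\#\{v\in V:d(u,v)\le\max(\Delta,\lambda)\}.$$

Thus $B_K$ is the set that $u$ wants to find. We use the following assumptions.

- **(A1) Range.** $K\to\infty$, $\Delta\le\kappa\lambda$, and $\max(\Delta,\lambda)<r(\lfloor n/2\rfloor)$.
- **(A2) Regular growth.** For $\sqrt K\le m\le m'\le n$,
$$\kappa^{-1}(m'/m)^{1/\kappa}\le r(m')/r(m)\le\kappa(m'/m)^{\kappa}.$$
- **(A3) Thin boundary.** For each $\xi\in(0,1)$, $\liminf_n r(\lceil(1+\xi)K\rceil)/r(K)>1$.

These assumptions concern only the distances from $u$. They require no coordinates, smoothness or symmetry.

**Neighborhood Discovery:** Each user $w$ places each $v\ne w$ in her initial list $S_w$ independently, with probability

$$p_{wv}=g_w\big(e^{-2d(w,v)/\lambda}\big).\tag{1}$$

Here $g_w:[0,1]\to[0,1]$ is an unknown Lipschitz function with $g_w(0)=0$ and slope between $1/\kappa$ and $\kappa$. The model of [1] is the ring with $g_w(s)=C_ws$. It is covered when the socialness constants $C_w$ are bounded away from zero.

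**Liars:** Before discovery, an adversary chooses a set $H\subseteq V$ of honest users subject to

$$|H\cap B_m|\ge\alpha m\qquad\text{for }\sqrt K\le m\le n.\tag{2}$$

We call $\alpha$ the *honesty level*. User $u$ is honest. The adversary controls every message sent by the users in $V\setminus H$. It may also invent any number of fictitious identifiers, which are at infinite distance from everyone and appear on no honest list.

The adversary knows the geometry, the functions $g_w$, the lists of all users other than $u$, and all messages. It does not see the private coins of $u$ or the unpublished part of $S_u$.

A *mechanism* is a protocol in which an honest user acts on her own list, her coins and the messages she receives. It ends with $u$ choosing a final neighborhood $N_u$. It does not know which identifier occupies which point.

**Neighborhood Refinement:** Our mechanism takes as input $K$, $M$, $\kappa$, $\alpha$ and a parameter $L$. It uses an even integer $A_0$ and a number $A_1$, fixed in Lemmas 1 and 2. For $j\ge0$ put

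$$m_j=2^jA_0K,\qquad L_j=2^{\sqrt j}L,\qquad k_j=\lceil K/L_j\rceil .$$

Let $J$ be the least $j$ with $m_j\ge A_1M$. A *sample of rate $q$* contains each identifier independently with probability $q$.

*Step 1: Publish a little.* Each user $w$ draws a sample $\Pi_w$ of rate $1/L$, which the adversary may see. Whenever she is asked who her friends are, she answers $S_w\cap\Pi_w$. Missing answers, and answers with more than $M$ names, are treated as empty.

*Step 2: Ask twice.* User $u$ asks the members of $S_u\cap\Pi_u$. Each of them splits one vote equally among the names in its answer. Let $W_J$ consist of the $m_J$ identifiers outside $\Pi_u\cup\{u\}$ with the most votes, padded with fictitious ones if too few receive votes. Then $u$ asks the members of $W_J$. She sets $Y_{wv}=L$ if $w$ names $v$, and $Y_{wv}=0$ otherwise. There is no further communication.

*Step 3: Halve repeatedly.* User $u$ privately draws independent test samples $T_j$ of rate $1/L_j$ for $0\le j\le J$, and sets $T_{J+1}=\emptyset$. She then runs levels $j=J,\dots,0$.

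At level $j$, the members of $W_j$ act as advisers and the members of $U_j=W_j\setminus T_{j+1}$ are the candidates. She gives up if $|U_j|<0.9m_j$. Otherwise she accepts candidates one at a time. If $j\ge1$, she accepts $m_j/2$ of them, and these form $W_{j-1}$. If $j=0$, she accepts $K$ of them, and these form $N_u$.

It remains to describe one acceptance. Write $m=m_j$ and $k=k_j$. Let $U$ be the set of candidates not yet accepted, and let $\pi$ be the uniform distribution on $U$. Let $\mathcal P$ be the set of probability vectors on $U$ with all entries at most $1/k$. For a matrix $X$ indexed by $W_j\times U$, define the norm

$$\|X\|_\diamond=\sqrt{k/m}\,\|X\|_*+\sum_{v\in U}\max_{w\in W_j}|X_{wv}|,$$

where $\|X\|_*$ is the sum of the singular values. The advisers have reputations $y_w$ that sum to one and are uniform at the start of each level. User $u$ does the following.

1. She computes a *proposal* $x_w\in\mathcal P$ for each adviser by solving, to within an additive error of 1,
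$$\text{maximize }\sum_{w\in W_j}\log\Big(\frac1m+\langle Y_w,x_w-\pi\rangle\Big)\quad\text{subject to}\quad\big\|(x_w-\pi)_{w\in W_j}\big\|_\diamond\le L_j.\tag{3}$$
2. She draws $v$ from $\bar x=\sum_wy_wx_w$ and accepts it.
3. She sets $\ell=0$ if $v\in T_j\cap S_u$, and $\ell=1$ otherwise. She multiplies each $y_w$ by $\exp\big(-\ell\,x_w(v)/(\sqrt m\,\bar x(v))\big)$ and renormalizes.

Problem (3) maximizes a concave function over a convex set, and $x_w=\pi$ is strictly feasible. The ellipsoid method solves it to the required accuracy in time polynomial in $m$ [23].

**Research Questions:** At which resolutions can any mechanism withstand the liars? Does the mechanism above reach all of them?

## IV. Main Results

Following [1], define the accuracy ratio $\rho_u=|N_u\cap B_K|/K$ and the false positive ratio $\tau_u=|N_u\setminus B_K|/K$. Liars are counted according to their true interests. A distant liar who enters $N_u$ is therefore a false positive.

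**Definition 1.** *A mechanism achieves* perfect network formation with resolution $\Delta$ at honesty level $\alpha$ *if $\rho_u\to1$ and $\tau_u\to0$ in probability, uniformly over all assignments of identifiers to points and all adversaries satisfying (2).*

**Theorem 1.** *There is a $\gamma>0$, depending only on $\kappa$, with the following property. Assume (A1)–(A3), and suppose that*

$$\Lambda=K\Delta^2/\lambda^2\to\infty\qquad\text{and}\qquad\alpha\ge\Lambda^{-\gamma}.$$

*Then the mechanism of Section III with $L=\Lambda^{1/7}$ achieves perfect network formation with resolution $\Delta$ at honesty level $\alpha$. It uses two rounds of questions. With probability $1-o(1)$, user $u$ asks $\alpha^{-O(1)}M$ peers and computes for a time polynomial in $M$.*

**Theorem 2.** *Assume (A1), (A2), and $g_w(1)\le1-1/\kappa$ for all $w$. Fix $\alpha<1$. If $\Lambda$ does not tend to infinity, then no mechanism achieves perfect network formation with resolution $\Delta$ at honesty level $\alpha$. This holds with unlimited communication and computation, even if the metric space and the functions $g_w$ are known.*

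To illustrate, consider a $D$-dimensional toroidal grid with $D$ fixed. There $r(m)$ is of order $m^{1/D}$, and it is asymptotic to a constant multiple of $m^{1/D}$ when $1\ll m\ll n$. So (A2) and (A3) hold and $K$ is of order $\Delta^D$, which gives the following.

**Corollary 1.** *On the $D$-dimensional toroidal grid, let $g_w(s)=C_ws$ with all $C_w$ bounded away from 0 and 1. Suppose that $\lambda=o(n^{1/D})$, $\Delta\to\infty$ and $\Delta=O(\lambda)$. For each fixed $\alpha\in(0,1)$, perfect network formation is possible if and only if*

$$\Delta=\omega\big(\lambda^{2/(D+2)}\big).$$

*For the ring, the condition is $\Delta=\omega(\lambda^{2/3})$.*

The intuition for the threshold is as follows. Suppose that a fixed fraction of the $K$ target users is exchanged with users just outside the target. This changes about $K$ entries of each nearby list, each by about $\Delta/\lambda$ in probability. So $\Lambda$ measures how much a *single* list reveals about the exchange. Without liars, many weakly informative lists can be pooled. With liars, pooling is limited, since a small coalition can cancel a small bias in all the honest lists.

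Once one list is informative, $u$ can recognize a good answer by herself. Her difficulty is to find that answer among exponentially many sets. Problem (3) does this for her. Its constraint prevents the proposals from fitting the noise in individual lists. Its logarithmic objective prevents the liars from using up the constraint at the expense of the honest advisers.

### A. Comparison with Public Lists

In the mechanism of [1], users exchange their entire lists. Against a lying majority, no mechanism can afford this.

**Theorem 3.** *Assume (A1), (A2), and $g_w(1)\le1-1/\kappa$ for all $w$. Fix $\alpha<1/2$, and suppose that the adversary sees all of $S_u$. Then no mechanism achieves perfect network formation at honesty level $\alpha$, however large $\Lambda$ is.*

### B. Scope

Since $u$ reveals only $S_u\cap\Pi_u$ while questions are being asked, all honest users can run the mechanism at the same time. Theorem 1 then applies to each user around whom its assumptions hold.

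The results are asymptotic, and we have not optimized the constants. We do not treat liars who are chosen after discovery, or who can alter the direct tests of honest users. We also leave open the threshold for public lists with an honest majority.

## V. Analysis of the Mechanism

In this section we prove Theorem 1. The letter $C$ denotes a quantity of the form $(2/\alpha)^p$, where $p$ depends only on $\kappa$ and may change from line to line. Put $b=1/(4\kappa)$. Only finitely many values of $p$ occur, so we can choose $\gamma$ such that $CL^{-b}\to0$ for all of them. We take $n$ large throughout. In particular $C\le L$.

The function $\delta(w,v)=1-e^{-2d(w,v)/\lambda}$ satisfies the triangle inequality. Call $c_v=\delta(u,v)$ the *cost* of $v$, so that fictitious identifiers have cost 1. Write $c(U)=\sum_{v\in U}c_v$. Let $R(m)$ be the cost of the user of rank $m$, with $R(m)=1$ for $m>n$, and put $R_j=R(m_j)$.

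### A. Geometry and the First Round

**Lemma 1.** *Let $\theta=e^{-2\kappa}/2$. There is an even $A_0$, depending only on $\kappa$, such that (a) holds. If $A_1\le C$, then (b)–(d) also hold.*

*(a) Every set of at least $A_0K$ identifiers has mean cost at least $(1+\theta)R(K)$.*

*(b) $R(K)\ge\Delta/(C\lambda)$ and $R(M)\ge1/C$.*

*(c) If $\sqrt K\le m\le m'$, then $R(m')\le C(m'/m)^\kappa R(m)$. If also $m'\le m_J$, then $R(m')\ge(m'/m)^{1/\kappa}R(m)/C$.*

*(d) $\sum_v\sqrt{1-c_v}\le CM$, and $\sum_v\sqrt{1-c_v}\,e^{-c_v/R_j}\le Cm_j$ for all $j\le J$.*

*Proof.* (a) Let $a=\lceil(2\kappa)^\kappa\rceil$. By (A2), $r(aK)\ge2r(K)$ if $aK\le n$. By (A1), $1-R(K)\ge e^{-2\kappa}$. Hence, whether or not $aK\le n$,
$$R(aK)\ge1-(1-R(K))^2\ge(1+2\theta)R(K).$$
Fewer than $aK$ identifiers cost less than $R(aK)$. So any even $A_0\ge2a/\theta$ works.

(b) For $m\le n$, the value $R(m)$ is within an absolute constant factor of $\min(1,r(m)/\lambda)$. Also $r(K)\le\Delta<r(K+1)\le Cr(K)$. In the same way, $\lambda/C\le r(M)\le\kappa\lambda$.

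(c) The upper bound follows from (A2) when $m'\le n$. It extends to $m'>n$ because $R(n)\ge1/C$. The lower bound follows from (A2) when $m'\le M$, since $R$ is comparable to $r/\lambda$ there. It extends to $m'\le m_J$ because $m_J\le CM$ and $R$ is nondecreasing.

(d) We have $\sqrt{1-c_v}=e^{-d(u,v)/\lambda}$, and $r(i)/\lambda\ge(i/M)^{1/\kappa}/C$ for $i>M$. Summing gives the first bound.

For the second bound, the ranks up to $m_j$ contribute at most $m_j$. By (c), the ranks $m_j<i\le m_J$ contribute at most $\sum_i\exp(-(i/m_j)^{1/\kappa}/C)\le Cm_j$. By the first bound, the remaining ranks contribute at most $Cm_J\exp(-(m_J/m_j)^{1/\kappa}/C)\le Cm_j$. ∎

By (1) and the triangle inequality, every $w\in B_M\cup\{u\}$ satisfies

$$p_{wv}\le C(1-c_v)\ \text{ for all }v,\qquad p_{wv}\ge1/C\ \text{ for }v\in B_M\setminus\{w\}.\tag{4}$$

**Lemma 2.** *There is an $A_1\le C$ such that the following holds with probability $1-o(1)$. User $u$ and all honest users in $B_M$ publish at most $CM/L\le M$ names, and $W_J\supseteq B_M\setminus\Pi_u$.*

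*Proof.* By (4) and the first bound of Lemma 1(d), which does not involve $A_1$, each of these published lists has expected size at most $CM/L$.

Fix $v\in B_M$. Count the users $w\in H\cap B_M$ with $w\in S_u\cap\Pi_u$ and $v\in S_w\cap\Pi_w$. This count is a sum of independent indicators, and by (2) and (4) its mean is at least $M/(CL^2)$.

Since $L^7\le\kappa^2M$, Chernoff bounds and a union bound apply. With probability $1-o(1)$, all the sizes are at most $CM/L$ and all the counts are at least $M/(CL^2)$. Each $v\in B_M$ then receives at least $1/(CL)$ votes, out of a total of at most $CM/L$. At most $CM$ identifiers can receive that many votes. Take $A_1$ to be this last value of $C$. ∎

Lemma 1(b) and (c) give $R_j\ge2^{j/\kappa}\Delta/(C\lambda)$. Since $2^{7\sqrt j}\le C\,2^{2j/\kappa}$, we obtain

$$KR_j^2\ge L_j^7/C\qquad(0\le j\le J).\tag{5}$$

In particular $12\le L_j\le K$, and

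$$\sum_jk_j\le CK/L,\qquad\sum_jL_j^{-b}\le CL^{-b}.\tag{6}$$

At level $j$ we rely on the honest users very close to $u$. Put $h_j=\lceil m_j/\sqrt{L_j}\rceil$ and $H_j=H\cap B_{h_j}$. Then $\sqrt K\le K/\sqrt L\le h_j\le M$, and by Lemma 1(c),

$$R(h_j)\le CL_j^{-2b}R_j.\tag{7}$$

### B. Noise on Adversarially Chosen Candidates

The adversary influences which candidates survive. We therefore need a bound on the noise that holds for all candidate sets at once.

For honest $w$ and $v\ne w$, let $Z_{wv}=\mathbf 1\{v\in S_w\cap\Pi_w\}-p_{wv}/L$. Set $Z_{ww}=0$. Columns of fictitious identifiers are zero. We write $\|\cdot\|$ for the operator norm.

**Lemma 3.** *With probability $1-o(1)$, for all $j\le J$ and all finite sets $U$ of identifiers other than $u$,*

$$\|Z_{H_j\times U}\|^2\le Cm_j+4c(U)/R_j .$$

*Proof.* Fix $j$ and a unit vector $z\in\mathbb R^{H_j}$. Let $\zeta_v=\sum_wz_wZ_{wv}$ and $t_v=c_v/R_j$. The variables $\zeta_v$ are independent. Hoeffding's inequality gives $\Pr(\zeta_v^2>t)\le2e^{-2t}$, and (4) gives $\mathbb E\zeta_v^2\le C(1-c_v)$. It follows that

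$$\Pr(\zeta_v^2>t)\le C\sqrt{1-c_v}\,e^{-t}\qquad\text{for }t\ge t_v.$$

Indeed, if $c_v\le1/2$ this follows from Hoeffding's bound. If $c_v>1/2$, then $t\ge1/2$, and we take the geometric mean of Hoeffding's and Chebyshev's bounds.

Integrating this tail,

$$\mathbb E\exp\big(\tfrac12(\zeta_v^2-t_v)_+\big)\le1+C\sqrt{1-c_v}\,e^{-t_v}.$$

By Lemma 1(d), the product over $v$ is at most $e^{Cm_j}$. So $\sum_v(\zeta_v^2-t_v)_+\le Cm_j$ except with probability $e^{-3m_j}$. On this event, $\sum_{v\in U}\zeta_v^2\le Cm_j+c(U)/R_j$ for every $U$.

Take a union bound over a $\frac12$-net of the unit sphere, which has at most $5^{m_j}$ points, and over $j$. Passing from the net to the sphere multiplies the squared norm by at most 4. ∎

### C. Fair Proposals

The next lemma is deterministic and holds whatever the liars report. We use the notation of (3).

**Lemma 4.** *Let $(x_w)$ be the computed proposals, and let $x^*\in\mathcal P$, $G\subseteq W_j$ and $\Gamma\ge0$. Let $P$ be a $G\times U$ matrix with $\langle P_w,x^*-\pi\rangle\le\Gamma$ for all $w\in G$, and put $E=Y_{G\times U}-P$. Then*

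$$\sum_{w\in G}\langle P_w,x^*-x_w\rangle\le\frac{5m}{L_j}\Big(\Gamma+\frac1m\Big)+(L_j+1)\sqrt{\frac mk}\,\|E\|.$$

*Proof.* Put $a_w=\langle Y_w,x_w-\pi\rangle$ and $a_w^*=\langle Y_w,x^*-\pi\rangle$. Let $F=\{w\in W_j:a_w^*>a_w\}$. Consider the alternative proposals

$$x_w'=x^*\quad(w\in F),\qquad x_w'=\pi+(1-3/L_j)(x_w-\pi)\quad(w\notin F).$$

We have $\|x^*-\pi\|_2\le k^{-1/2}$ and $\|x^*-\pi\|_1\le2$. So the rows in $F$ form a matrix of $\diamond$-norm at most 3. Setting rows to zero does not increase the $\diamond$-norm, so the other rows form a matrix of norm at most $L_j-3$. Hence $(x_w')$ is feasible.

Each term of the objective outside $F$ decreases by at most $-\log(1-3/L_j)\le4/L_j$. Near-optimality of $(x_w)$ therefore gives

$$\sum_{w\in F}\log\frac{a_w^*+1/m}{a_w+1/m}\le\frac{4m}{L_j}+1\le\frac{5m}{L_j}.$$

Put $f_w=(a_w^*-a_w)/(a_w^*+1/m)$ for $w\in F$, and $f_w=0$ otherwise. Then $0\le f_w\le1$. Since $\log s\ge1-1/s$, we have $\sum_wf_w\le5m/L_j$. For every $w$ we also have $a_w^*-a_w\le f_w(a_w^*+1/m)$.

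Substituting $Y_w=P_w+E_w$ for $w\in G$ gives

$$\langle P_w,x^*-x_w\rangle\le f_w(\Gamma+1/m)+|\langle E_w,x^*-\pi\rangle|+\langle E_w,x_w-\pi\rangle .$$

Now sum over $G$. By Cauchy–Schwarz, the middle terms total at most $\sqrt{m/k}\,\|E\|$. By duality of the operator and nuclear norms, the last terms total at most $L_j\sqrt{m/k}\,\|E\|$. ∎

From now on, $x^*$ is the uniform distribution on the $k$ cheapest members of $U$. For $x\in\mathcal P$, define the *regret* $\operatorname{reg}(x)=\sum_vc_v(x(v)-x^*(v))$.

**Lemma 5.** *For every $x\in\mathcal P$ and every user $w$, we have $\operatorname{reg}(x)\ge0$ and*

$$\kappa^{-1}\operatorname{reg}(x)\le\sum_vg_w(1-c_v)\big(x^*(v)-x(v)\big)\le\kappa\operatorname{reg}(x).$$

*Proof.* The entries of $x$ are at most $1/k$, so $\Phi(s)=\sum_{v:c_v\le s}(x^*(v)-x(v))$ is nonnegative. The regret equals $\int_0^1\Phi(s)\,ds$. The middle sum equals $\int_0^1\Phi(s)g_w'(1-s)\,ds$. ∎

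### D. One Level

Call level $j$ *sound* if the conclusions of Lemmas 2 and 3 hold and

$$|U_j|\ge0.9m_j,\qquad c(W_j)\le C_*m_jR_j,\qquad|W_j\cap H_j|\ge\alpha h_j/2.\tag{8}$$

Here $C_*$ is a value of $C$ that is fixed in Section V-E and does not depend on the constants in Lemma 6. Soundness is determined before the level starts.

Let $v_t$ be the $t$th candidate accepted at the level. Let $o_t$ be the mean cost of the $k_j$ cheapest candidates available just before that acceptance. We say that the level *succeeds* if

$$\sum_tc_{v_t}\le\sum_to_t+L_j^{-b}m_jR_j.\tag{9}$$

**Lemma 6.** *Given any history in which level $j$ is sound, the level succeeds with probability at least $1-CL_j^{-b}$.*

*Proof.* Write $R=R_j$ and $G=W_j\cap H_j$. Then $m/|G|\le C\sqrt{L_j}$. At every step $|U|\ge0.4m$, so $c(U)/|U|\le CR$.

*The advisers in $G$ make good proposals.* For $w\in G$ and $v\in U$, let $P_{wv}=g_w(1-\delta(w,v))$. The matrix $E=Y_{G\times U}-P$ equals $LZ_{G\times U}$, except at entries with $w=v$. Those entries contribute at most 1 to the norm. So Lemma 3 and (8) give $\|E\|\le CL\sqrt m$.

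By the triangle inequality and (7),

$$|P_{wv}-g_w(1-c_v)|\le\kappa c_w\le CL_j^{-2b}R.\tag{10}$$

Together with Lemma 5 applied to $\pi$, this shows that $\langle P_w,x^*-\pi\rangle\le CR$. So Lemma 4 applies with $\Gamma=CR$.

By (5), we have $1/m\le CR$ and $L_jL/\sqrt k\le L_j^{5/2}/\sqrt K\le CR/L_j$. The right side of Lemma 4 is therefore at most $CmR/L_j$. Divide by $|G|$, and use (10) and Lemma 5. At every step we obtain

$$\frac1{|G|}\sum_{w\in G}\operatorname{reg}(x_w)\le CL_j^{-1/2}R+CL_j^{-2b}R\le CL_j^{-2b}R.\tag{11}$$

*User $u$ does almost as well as these advisers.* Add the step index $t$ to the notation, and put $\hat\ell_{t,w}=\ell_t\,x_{t,w}(v_t)/\bar x_t(v_t)$ and $\eta=m^{-1/2}$. Consider the quantity

$$\log\Big(\frac1m\sum_{w\in W_j}\exp\big(-\eta\sum_t\hat\ell_{t,w}\big)\Big).$$

Bound it above, step by step, using $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Bound it below by keeping only the terms in $G$ and applying Jensen's inequality. This gives

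$$\sum_t\Big(\sum_wy_{t,w}\hat\ell_{t,w}-\frac1{|G|}\sum_{w\in G}\hat\ell_{t,w}\Big)\le\frac{\log(m/|G|)}\eta+\frac\eta2\sum_t\sum_wy_{t,w}\hat\ell_{t,w}^2.\tag{12}$$

An available candidate $v$ lies outside $\Pi_u$ and outside every $T_i$ with $i>j$. It has also not yet been accepted at this level. So neither the adversary nor the computation has used the indicators of $v\in S_u$ and $v\in T_j$. Given the past, $v$ belongs to $T_j\cap S_u$ with probability $p_{uv}/L_j$.

Writing $p_u=(p_{uv})_v$, it follows that $\hat\ell_{t,w}$ has conditional mean $1-\langle p_u,x_{t,w}\rangle/L_j$. The conditional mean of $\sum_wy_{t,w}\hat\ell_{t,w}^2$ is at most

$$\sum_v\frac{\sum_wy_{t,w}x_{t,w}(v)^2}{\bar x_t(v)}\le\sum_v\max_wx_{t,w}(v)\le L_j+1,$$

by the constraint in (3). There are at most $m$ steps. Taking expectations in (12), multiplying by $L_j$ and using (5), we get

$$\mathbb E\sum_t\Big(\frac1{|G|}\sum_{w\in G}\langle p_u,x_{t,w}\rangle-\langle p_u,\bar x_t\rangle\Big)\le CL_j^2\sqrt m\le CmR/L_j.\tag{13}$$

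*Conclusion.* We have $p_{uv}=g_u(1-c_v)$ and $\bar x_t\in\mathcal P$. So Lemma 5 with $w=u$, together with (11) and (13), gives

$$\mathbb E\sum_t\operatorname{reg}_t(\bar x_t)\le CL_j^{-2b}mR,$$

where every term is nonnegative.

The difference between $\sum_t(c_{v_t}-o_t)$ and $\sum_t\operatorname{reg}_t(\bar x_t)$ is a martingale with second moment at most $m$. Its expected absolute value is at most $\sqrt m\le CmR/L_j$. Markov's inequality now gives (9) with the stated probability. ∎

### E. Proof of Theorem 1

Let $T=\Pi_u\cup T_0\cup\dots\cup T_J$, which is a sample of rate at most $C/L$. With probability $1-o(1)$, all of the following hold.

1. The conclusions of Lemmas 2 and 3 hold.
2. $|T\cap B_m|\le m/\sqrt L$ for every $m\le n$. By Doob's maximal inequality for averages of i.i.d. variables, this fails with probability at most $C/\sqrt L$.
3. $|W_j\cap T_j|\le m_j/20$ for each level $j$ that is reached. Since $T_j$ is independent of $W_j$, this fails with probability at most $\sum_j20/L_j$.
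4. Every sound level succeeds. By Lemma 6 and (6), this fails with probability at most $CL^{-b}$.

Assume these four statements. We show by downward induction that every level is sound. Suppose that all levels above $j$ are sound, so that they succeed. The first condition in (8) follows from statement 3, since $W_j\subseteq W_{j+1}$ when $j<J$.

*Few nearby users are lost.* For $j\le i<J$, let $\phi_i=c(W_i)/m_i$. At least half of the members of $W_i$ cost at least $R(m_i/2)$. So Lemma 1(c) gives

$$\phi_i\ge R_i/C.\tag{14}$$

By (9) at level $i+1$, some step $t$ of that level has

$$o_t\ge\phi_i-2L^{-b}R_{i+1}\ge(1-CL^{-b})\phi_i>\phi_i/(1+\theta).$$

The members of $U_{i+1}\setminus W_i$ were all available at that step. Hence fewer than $k_{i+1}$ of them cost at most $\phi_i/(1+\theta)$.

Put $\psi_j=\min_{j\le i<J}\phi_i/(1+\theta)$, with $\psi_J=\infty$. A member of $B_M\setminus T$ starts in $U_J$, and it can drop out only by not being accepted at some level. By statement 2 and (6),

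$$|B_m\setminus U_j|\le m/\sqrt L+CK/L\qquad\text{whenever }m\le M\text{ and }R(m)\le\psi_j.\tag{15}$$

*Enough honest advisers remain.* By (14), $\psi_j\ge R_j/C$. So (7) gives $R(h_j)\le\psi_j$, and (15) applies with $m=h_j\ge K/\sqrt L$. Together with (2), it gives

$$|W_j\cap H_j|\ge\alpha h_j-Ch_j/\sqrt L\ge\alpha h_j/2.$$

*The cost of $W_j$ is small.* If $2m_j>M$, then $R_j\ge1/C$ by Lemma 1, and so $c(W_j)\le m_j\le Cm_jR_j$.

Suppose instead that $2m_j\le M$. Then $\psi_j<R(2m_j)$, since otherwise (15) would give $|U_j|>m_j$. So some $i$ with $j\le i<J$ has $\phi_i\le CR_j$. By (14) and Lemma 1(c), we also have $\phi_i\ge2^{(i-j)/\kappa}R_j/C$. Hence $2^{i-j}\le C$, and

$$c(W_j)\le c(W_i)=2^{i-j}m_j\phi_i\le Cm_jR_j.$$

In both cases the constant comes only from Lemma 1, and we take it as $C_*$. This completes the induction.

*The last level.* Lemma 1(a) gives $R(K)\le\psi_0$. So (15) shows that

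$$s:=|B_K\setminus U_0|+k_0\le CK/\sqrt L.$$

For $t\le K-s$, at least $k_0$ members of $B_{t+s}$ are available at step $t$, so $o_t\le R(t+s)$. At each of the other $s$ steps, $o_t\le c(U)/|U|\le CR_0\le CR(K)$. Therefore (9) at level 0 gives

$$c(N_u)\le c(B_K)+CL^{-b}KR(K).\tag{16}$$

Fix $\xi\in(0,1)$ and put $K'=\lceil(1+\xi)K\rceil$. By (A3), there is a fixed $\sigma\in(0,1]$ such that $r(K')\ge(1+\sigma)r(K)$ for large $n$. Since $1-e^{-\sigma x}\ge\sigma(1-e^{-x})$, this gives

$$R(K')-R(K)\ge\sigma e^{-2\kappa}R(K).$$

Suppose that $|N_u\setminus B_K|\ge2\xi K$. Then at least $\xi K$ of these identifiers cost at least $R(K')$, and the rest cost at least $R(K)$. As $|N_u|=K$, they replace equally many members of $B_K$, each of cost at most $R(K)$. Thus

$$c(N_u)-c(B_K)\ge\xi\sigma e^{-2\kappa}KR(K),$$

which contradicts (16) for large $n$. Hence $1-\rho_u=\tau_u<2\xi$.

None of the bounds depends on the adversary or on the assignment of identifiers. Finally, $u$ asks at most $M+m_J\le CM$ peers, and she solves at most $CM$ instances of (3). Since $C\le L\le M$, her running time is polynomial in $M$. ∎

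## VI. Limits of Any Mechanism

In this section $C$ depends only on $\kappa$. Let $t=\lfloor\xi K\rfloor$ for a small fixed $\xi\in(0,1/2)$. Let $I$ be the set of users of ranks $K-t+1,\dots,K+t$. For $i\le t$, pair rank $K+1-i$ with rank $K+i$.

We consider assignments that differ by exchanging the identifiers within some of these pairs. By (A2), an exchange moves an identifier by at most $2r(2K)\le C\Delta$. In both proofs, the members of $I$ are liars who follow the protocol as if their lists were empty.

### A. Proof of Theorem 2

Pass to a subsequence along which $\Lambda\le A$, and put $\eta=(1-\alpha)/4$. Let assignment 0 be arbitrary, and let assignment 1 exchange all $t$ pairs.

For $w\notin I$, including $w=u$, let $\mu_w^0$ and $\mu_w^1$ be the laws of $S_w$ under the two assignments. They are product measures that differ only on $I$. For $v\in I$, the argument of $g_w$ in (1) changes by a factor of at most $e^{C\Delta/\lambda}$. So the two inclusion probabilities $p$ and $p'$ satisfy $|p-p'|\le Cp'\Delta/\lambda$. Also $1-p'\ge1/\kappa$. Hence

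$$\mathrm{KL}(\mu_w^0\,\|\,\mu_w^1)\le\sum_{v\in I}\frac{(p-p')^2}{p'(1-p')}\le Ct\,\Delta^2/\lambda^2\le C\xi A.$$

Choose $\xi\le\eta/4$ so small that, by Pinsker's inequality, each total variation distance is at most $\eta$. The measure $(1-\eta)\max(\mu_w^0,\mu_w^1)$ then has mass at most 1. So there are laws $\nu_w^0$ and $\nu_w^1$ with

$$(1-\eta)\mu_w^0+\eta\nu_w^0=(1-\eta)\mu_w^1+\eta\nu_w^1.$$

The adversary makes each user in $V\setminus I$ a liar independently with probability $\eta$. Under assignment $i$, such a liar follows the protocol with a list drawn from $\nu_w^i$.

With probability $1-o(1)$, at most $2\eta m$ of these liars lie in $B_m$, simultaneously for all $m\ge\sqrt K$. The set $I$ meets $B_m$ only when $m>K/2$, and then it adds at most $2t\le\eta m$ liars. So (2) holds with probability $1-o(1)$. Conditioning on it changes all probabilities by $o(1)$.

The lists on which the users in $V$ run the protocol have the same joint law under both assignments. Only the law of $S_u$ differs. So the two laws of $N_u$ are within total variation distance $\eta\le1/4$.

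The two target sets have a symmetric difference of size $2t$. Thus $N_u$ cannot differ from both of them in fewer than $t$ identifiers. Under one of the assignments, therefore, $(1-\rho_u)+\tau_u\ge t/K$ with probability at least $3/8-o(1)$. ∎

### B. Proof of Theorem 3

Let a uniformly random $\sigma\in\{0,1\}^t$ specify which pairs are exchanged. For $v\in I$, we have $1/C\le p_{uv}\le1-1/\kappa$ under every assignment. So, given $S_u$, the bits $\sigma_i$ are independent, and each takes either value with probability at least $1/C$.

The adversary sees $S_u$ and draws a fresh $\sigma'$ from this conditional law. Then $(S_u,\sigma,\sigma')$ and $(S_u,\sigma',\sigma)$ have the same law. With probability $1-o(1)$, the vectors $\sigma$ and $\sigma'$ differ in at least $t/C$ places.

Split $V\setminus I$ by parity of rank into $V_0$ and $V_1$. Before discovery, the adversary tosses a fair coin $\beta$ and leaves $V_\beta$ honest. Since $\alpha<1/2$, condition (2) holds for small $\xi$ and large $n$. The members of $V_{1-\beta}$ follow the protocol, with lists drawn as if the assignment were $\sigma'$.

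Replacing $(\sigma,\sigma',\beta)$ by $(\sigma',\sigma,1-\beta)$ preserves the joint law of these variables and all the lists used. So $N_u$ is exactly as likely to be close to the target set of $\sigma'$ as to the true target set. With probability $1-o(1)$, these two sets differ in at least $2t/C$ identifiers.

Hence $(1-\rho_u)+\tau_u\ge t/(CK)$ with probability at least $1/2-o(1)$. By averaging, the same holds for some fixed $\sigma$ and $\beta$. ∎
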